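# Event-triggered tracking of time-varying convex programs in sensor networks of small degree and treewidth

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A sensor network must often keep a convex problem solved while its data change. This paper bounds the communication that this requires. Each link carries $d$ bounded variables, and each of $N$ nodes privately observes a time-varying convex constraint on its links. The constraints may change arbitrarily, provided they remain jointly feasible. Let $S$ be the least number of successive solutions needed by a planner who knows the whole future.

We give a deterministic event-triggered protocol that always meets the constraints to within $\varepsilon$. Over the entire horizon it sends $S\cdot\mathrm{poly}(d,\omega,\log(N/\varepsilon))$ bits per link, where $\omega$ is the larger of the maximum degree and the treewidth. For bounded $d$ and $\omega$, any number of tightenings therefore costs polylogarithmically many bits per link in total. A similar bound holds for tracking a convex optimum, against a planner who maintains decisions and bounded prices.

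Conversely, on every network, for $d\ge2$ and $\varepsilon\le1/(12N^2)$, any deterministic protocol can be forced to deliver $S(c\omega^c-1)$ messages to some node, where $c>0$ is an absolute constant. We assume a known topology, instantaneous delivery and unrestricted local computation.

## 1. INTRODUCTION

Rate allocation and routing in sensor networks lead to convex programs in which each node knows only its own data. Because radio use is expensive, Wan and Lemmon [1] proposed that a node transmit only when a local error crosses a state dependent threshold. They proved convergence for fixed data. Their simulations on data gathering trees also suggested that the message count grows slowly with the size of the tree, and that the algorithm can follow a changing energy constraint. Later analyses of event-triggered optimization [2] [3] [4] again concern fixed data. Methods for time-varying problems typically communicate at every sampling time, with errors that depend on conditioning and on the speed of the drift [5].

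This leaves a basic question. Can a network keep a changing problem solved while each link transmits about as rarely as the solution has to change?

The closest earlier work is the online tracking of Yi and Zhang [6], from which we take the comparison with a planner who knows the future. They treat one observer and one tracker, with an overhead polynomial in the dimension. In a network the dimension grows with $N$. Distributed tracking [7] and geometric monitoring [8] follow an aggregate of local measurements. Convex body chasing [9] [10] bounds the distance travelled by a central decision maker, which does not bound the number of transmissions.

We show that on networks of bounded degree and treewidth, with a bounded number of variables per link, the overhead per link is polylogarithmic in $N/\varepsilon$. No smoothness, strict feasibility or limit on the drift is needed. Each node also changes its decision only polylogarithmically often per solution of the planner. To our knowledge this is new even for a central algorithm that sees all current constraints. A lower bound shows that polynomial dependence on degree and treewidth is unavoidable on every network.

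Several ingredients are borrowed. Separator hierarchies with lazy updates appear in [11], rescaling along dual vectors in [12] [13], and exponential quadratic potentials in [14]. The new step is to keep trial points at every level of the hierarchy, spread in proportion to a local weight. This turns coarse local tests into an accurate global solution, while one potential bounds the events on every individual link.

Section 2 states the problem, and section 3 reviews the usual approaches. Section 4 develops the local tests. Section 5 gives the protocol and the main theorems, and section 6 gives the lower bounds. Section 7 concludes. Proofs are in the appendix.

## 2. PROBLEM FORMULATION AND APPLICATIONS

The network is a connected graph with $N\ge2$ nodes, link set $\mathcal L$, maximum degree $\Delta$ and treewidth $w$. Put $\omega=\max\{\Delta,w\}$. An *assignment* $x$ gives a vector $x_l\in\mathbb R^d$ to each link $l$. The links at node $i$ form the set $\mathcal L_i$.

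### 2.1 Tracking constraints

At each time $t=1,\dots,T$, node $i$ observes a compact convex set $X_i(t)\subseteq[-1,1]^{d|\mathcal L_i|}$. A *solution* at time $t$ is an assignment with

$$x_{\mathcal L_i}\in X_i(t)\quad\text{for all } i. \tag{1}$$

We assume that one exists at every time. Let $S$ be the least number of intervals into which $\{1,\dots,T\}$ can be divided so that each interval has a common solution. If the sets only shrink, then $S=1$.

After each observation the nodes exchange messages until they fall silent. Node $i$ then holds an output $x^i\in\mathbb R^{d|\mathcal L_i|}$. For $0<\varepsilon\le1/2$, the outputs form an *$\varepsilon$-solution* if each $x^i$ is within $\varepsilon$ of $X_i(t)$ and the two copies of each link variable differ by at most $\varepsilon$. These distances are in the maximum norm.

Protocols are deterministic. Nodes know the graph, $d$ and $\varepsilon$, but not $S$ or $T$. As in [1], delivery is instantaneous. Simultaneous events are served one at a time, in any order. Local computation is exact and free, but messages are finite bit strings.

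### 2.2 Tracking an optimum

Suppose instead that node $i$ observes a closed proper convex cost $f_i(\cdot,t)$ with domain in $[-1,1]^{d|\mathcal L_i|}$. Infinite values express its constraints. Let

$$f^*(t)=\min_x\sum_i f_i(x_{\mathcal L_i},t).$$

Orient the links, and let $\sigma_{il}$ be $+1$ at one end of $l$ and $-1$ at the other. For prices $p_l\in[-\bar p,\bar p]^d$, where $\bar p\ge1$ is known, define

$$\varphi_i(p,t)=\min_{\xi}\Big\{f_i(\xi,t)+\sum_{l\in\mathcal L_i}\sigma_{il}\langle p_l,\xi_l\rangle\Big\}.$$

Fix tolerances $\gamma_i\ge0$. The pair $(x,p)$ is an *equilibrium* at time $t$ if every node is within its tolerance of a best response:

$$f_i(x_{\mathcal L_i},t)+\sum_{l\in\mathcal L_i}\sigma_{il}\langle p_l,x_l\rangle\le\varphi_i(p,t)+\gamma_i. \tag{2}$$

By weak duality, an equilibrium costs at most $f^*(t)+\sum_i\gamma_i$. We assume that one exists at every time. Let $S_{\rm eq}$ be the least number of intervals such that each has a common equilibrium.

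### 2.3 Data gathering and routing

In the data gathering problem of [1] on a tree, let each link variable be the total rate on that link, suitably scaled. A node's own rate is its outflow minus its inflow. Its utility, capacity and time-varying energy constraint then define a cost $f_i$ with $d=1$.

This cost depends on the incoming links only through their sum. A node with many children can therefore simulate a binary tree of adders, which gives a tree of degree at most three with at most $2N$ nodes. If all links entering a node have the same price, as in dual decomposition, the adders satisfy (2) at that price with zero tolerance. Applied to the expanded tree, our overhead per link is polylogarithmic whatever the depth and branch number.

Maximum lifetime routing fits with $d=3$: each link carries two directed rates and a copy of the reciprocal lifetime, all restricted to a bounded range.

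## 3. POLLING AND RE-SOLVING

The two usual approaches are expensive even on a path with $S=1$ and $\varepsilon<1/(3N)$.

A *polling* protocol fixes its transmission times in advance. Let the interior nodes require equal values on their two links. At an unannounced time, the first node fixes that value to $+1$ or $-1$. The last node must learn the sign at once, so every link must be used at all $T$ times.

A *re-solving* protocol runs a network-wide solver whenever the current outputs fail. It could use the message-passing interior point method of [15], or the decomposable cutting plane methods of [16] [17]. Now let the link variables be fixed one at a time, each far from its current value. This causes $N-1$ failures, so re-solving costs $\Omega(N)$ messages per link however good the solver is.

An efficient protocol must therefore repair most failures locally, and must choose its repairs so that distant links are rarely disturbed.

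## 4. CLUSTERS AND LOCAL TESTS

### 4.1 Clusters

We build a rooted tree of connected node sets, called *clusters*. The root contains all nodes. A cluster with more than one node has a *pivot*. Its children are the singleton containing the pivot and the components left when the pivot is removed. Each cluster is simulated by its pivot, or by its only node. There are at most $2N$ clusters, each with at most $\Delta+1$ children.

A graph of treewidth at most $w$ has a set of at most $w+1$ nodes whose removal leaves components of at most half its size [18]. Using such nodes as successive pivots gives a tree with $h\le(w+1)\lceil\log_2N\rceil+1$ levels.

Let $\partial a$ be the set of links leaving cluster $a$. Unless $a$ is a singleton, each such link ends at the pivot of an ancestor. Hence $|\partial a|\le\Delta h$ for all $a$. The vector $\zeta_a(x)=(1,x_{\partial a})$ lies in a space $Z_a$ of dimension at most $D=1+d\Delta h$.

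Let $\Gamma_a$ consist of $a$ and its children, and define

$$C_a=\big\{\tau\,(\zeta_c(x))_{c\in\Gamma_a}:\ \tau\ge0,\ x\in[-2,2]^{d|\mathcal L|}\big\}. \tag{3}$$

For $a=\{i\}$ we also require that $x_{\mathcal L_i}$ be within $\varepsilon$ of $X_i(t)$. Each $C_a$ is a closed convex cone. Only the cones of singletons depend on time.

We use the constants

$$L=2+\ln(2N),\qquad R=2\sqrt L,\qquad P=\big\lceil2D\log_2(32ND^2/\varepsilon)\big\rceil,$$

$$K=8RPh,\qquad \delta=\frac1{8DKP},\qquad \eta=\frac{\delta}{12h\sqrt D},\qquad\theta=\frac{\eta}{100R^2}. \tag{4}$$

### 4.2 Records and trial points

Cluster $a$ owns a set $O_a$ of $2\dim Z_a$ *labels*, and these sets are disjoint. Let $J_a$ consist of a common label $0$ and all labels owned by $a$ or its ancestors. Then $|J_a|\le3Dh$.

The *record* of $a$ consists of a positive definite matrix $M_a$, a number $\kappa_a$, and vectors $g_a=(g_a^j)_{j\in J_a}$ in $Z_a$. Cluster $a$ and its parent, if any, keep identical copies. Define the dual pair of norms

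$$\|z\|_a=(z^TM_az)^{1/2},\qquad |u|_a=(u^TM_a^{-1}u)^{1/2}.$$

Let $e_a^j$, for $j\in O_a$, list the columns of $M_a^{-1/2}$ and their negatives.

For any $g=(g^j)_{j\in J_a}$, define its *residual* $v=(v^j)_{j\in J_a\setminus O_a}$ by

$$v^0=g^0+\sum_{j\in O_a}g^j,\qquad v^j=g^j\quad(j\ne0).$$

Write $|v|_a^2=\sum_j|v^j|_a^2$, and put

$$W_a(g)=\exp\Big(\kappa_a+\tfrac12|v|_a^2+\delta\sum_{j\in O_a}\langle g^j,e_a^j\rangle\Big). \tag{5}$$

The record determines a weight $\rho_a=W_a(g_a)$, an ellipsoid $E_a=\{z:\|z\|_a\le\rho_a\}$, and *trial points* $z_a^j=\nabla_{g^j}W_a(g_a)$. If $v_a$ is the residual of $g_a$, then

$$z_a^j=\rho_aM_a^{-1}v_a^j\quad(j\notin O_a),\qquad z_a^j=z_a^0+\delta\rho_ae_a^j\quad(j\in O_a). \tag{6}$$

### 4.3 The test

Cluster $a$ is *content* if

$$C_a\cap\prod_{c\in\Gamma_a}\big(z_c^j+\eta E_c\big)\ne\emptyset\qquad\text{for every }j\in J_a. \tag{7}$$

It can check this without communicating. The tolerance $\eta$ can be far larger than $1/N$, so errors must not be allowed to accumulate across the network. The points surrounding $z_a^0$ in (6) certify enough room to absorb them at each level.

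To state this, put $\nu=1/(2h)$. For a cluster $a$ at level $k$, with the root at level one, let $\mu_a=(1-\nu)^{h-k+1}$. Define

$$B_a(\mu)=(1-\mu)z_a^0+\mu\,\mathrm{conv}\{z_a^j:j\in J_a\},\qquad Q_a=B_a(\mu_a)+\eta E_a,$$

$$Y_a=\{\xi:\ \tau(1,\xi)\in Q_a\text{ for some }\tau>0\}.$$

The set $Y_a$ of boundary values depends only on the record of $a$.

**LEMMA 4.1.** *Let $a$ be content.*

1. *If $a=\{i\}$, every point of $Y_a$ is within $\varepsilon$ of $X_i(t)$.*
2. *Otherwise, each $\xi\in Y_a$ extends to an assignment $x\in[-2,2]^{d|\mathcal L|}$ with $x_{\partial a}=\xi$ and $x_{\partial c}\in Y_c$ for every child $c$.*
3. *If $a$ is the root, $Y_a$ contains the empty vector.*

## 5. EVENT-TRIGGERED TRACKING

For each record $c\in\Gamma_a$, cluster $a$ keeps a private *buffer* $b=(b^j)_{j\in J_c}$ of unsent corrections. Its size is $|b|_c=\sum_j|b^j|_c$. A transmission is triggered when this size reaches $\theta$.

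Buffers have dimension at most $3D^2h$. By the usual volume bound, the sphere $|b|_c=\theta$ has a $\theta/2$-net with at most $5^{3D^2h}$ points. Both holders of the record compute the same net from $M_c$, so a net point can be sent in $O(D^2h)$ bits. Messages between a cluster and its child follow a fixed path inside the larger cluster.

The protocol runs in *phases*. At the start of a phase, all $M_a=I$, and all $\kappa_a$, $g_a$ and buffers are zero. Each execution of either algorithm below is one event.

**ALGORITHM 5.1. Cluster $a$'s Record Update Algorithm**

*Execute whenever $a$ is not content.*

1. **Separate:** Choose a label $j$ for which (7) fails. By strict separation, choose $u=(u_c)_{c\in\Gamma_a}$ that is nonnegative on $C_a$ and satisfies
$$\sum_{c\in\Gamma_a}\big(\langle u_c,z_c^j\rangle+\eta\rho_c|u_c|_c\big)<0. \tag{8}$$

2. **Integrate:** For all $c\in\Gamma_a$, add $su_c$ to component $j$ of the buffer for $c$. Increase $s$ from zero until one of these buffers has size $\theta$.

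3. **Transmit:** Take one such buffer $b$, for record $c$, and a net point $q$ with $|b-q|_c\le\theta/2$. Subtract $q$ from $b$ and send it to the other holder, if any. Both holders add $q$ to $g_c$ and $\eta\theta/4$ to $\kappa_c$.

4. **Rescale:** If some $y=g_c^{k}$ with $k\in O_c$ now has $|y|_c\ge K$, both holders take the first such $y$. They add $yy^T/K^2$ to $M_c$, subtract $1/P$ from $\kappa_c$, add $\sum_{k\in O_c}g_c^k$ to $g_c^0$, and set $g_c^k=0$ for all $k\in O_c$.

5. **Restart:** If record $c$ has now been rescaled $P$ times in this phase, flood a signal that starts a new phase.

For the second algorithm, divide each box $[-2,2]^{d|\partial a|}$ into a fixed grid of *cells*, with $\lceil8h/\varepsilon\rceil$ equal parts along each axis. A cluster is *pending* at the start of a phase. It becomes pending again when it receives a cell or a record in $\Gamma_a$ changes.

**ALGORITHM 5.2. Cluster $a$'s Assignment Algorithm**

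*Execute whenever $a$ is content and pending, and the last cell it received in this phase meets $Y_a$. The root needs no cell.*

1. **Select:** Choose $\xi\in Y_a$ in that cell, and stop being pending.
2. **Assign:** If $a=\{i\}$, set $x^i=\xi$. Otherwise extend $\xi$ as in lemma 4.1, and send each child $c$ the index of a cell containing $x_{\partial c}$.

We can now state the main theorem.

**THEOREM 5.1.** *In the setting of section 2.1, algorithms 5.1 and 5.2 fall silent with an $\varepsilon$-solution at every time. Over the whole horizon, each link carries*

$$O\big(S\,h^5D^{10}\log^8(ND/\varepsilon)\big)=S\cdot\mathrm{poly}\big(d,\omega,\log(N/\varepsilon)\big) \tag{9}$$

*bits. The number of changes of each node's output obeys the same bound.*

The horizon $T$ does not appear. The theorem holds for every input, so the sets may depend on earlier outputs, as the energy constraints of [1] do. In that case $S$ refers to the sets that actually occur.

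**THEOREM 5.2.** *In the setting of section 2.2, there is a protocol whose outputs at every time agree within $\varepsilon$ across each link and satisfy*

$$\sum_if_i(x^i,t)\le f^*(t)+\sum_i\gamma_i+\varepsilon.$$

*Each link carries $S_{\rm eq}\cdot\mathrm{poly}(d,\omega,\log(N\bar p/\varepsilon))$ bits over the whole horizon.*

## 6. LIMITS OF SCALABILITY

The following bounds hold even if messages have unlimited length and nodes know the time $t$.

### 6.1 Scalability with respect to degree and treewidth

**THEOREM 6.1.** *There is an absolute constant $c>0$ with the following property. Take any connected network, $d\ge2$, $\varepsilon\le1/(12N^2)$ and an integer $S_0\ge1$. Every deterministic protocol that maintains $\varepsilon$-solutions has an input with $S\le S_0$ on which some node receives at least $S_0(c\omega^c-1)$ messages. For $S_0=1$, the sets in this input only shrink.*

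Fix $d\ge2$ and $\varepsilon=1/(12N^2)$. By theorems 5.1 and 6.1, a family of networks admits deterministic tracking with $S\cdot\mathrm{polylog}\,N$ messages per node **if and only if** its degree and treewidth are polylogarithmic in $N$.

### 6.2 Scalability with respect to $S$

One might hope to pay less when the planner's changes are confined to a small part of the network. Deterministic protocols cannot do so in general.

**PROPOSITION 6.2.** *Take a path with $N\ge4$, $d=1$ and $\varepsilon\le1/(12N^2)$. For every $T$, each deterministic protocol that maintains $\varepsilon$-solutions has an input on which it sends at least $T$ messages, although some sequence of solutions changes at most $5T/N$ times, each time on one link.*

The average link must thus carry $\Omega(S-1)$ messages on this input.

## 7. CONCLUSION

On networks of bounded degree and treewidth, with a bounded number of variables per link, event triggering keeps a changing convex problem solved to within $\varepsilon$ at a polylogarithmic cost per link for each solution that a clairvoyant planner needs. Large degree or treewidth rules this out in the worst case. The exponents in (9) are large, so the result settles the order of growth and does not give a practical design. Smaller exponents, transmission delays, and randomized protocols that evade proposition 6.2 remain open.

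## 8. APPENDIX

### 8.1 Proof of Lemma 4.1

Let $H$ be the set of $a$-components of those points of $C_a$ whose $c$-component lies in $Q_c$ for every child $c$. For a singleton, $H=C_a$. The set $H$ is convex, and it is closed because each $Q_c$ is compact. We show that $Q_a\subseteq H$.

Put $\mu=\mu_a/(1-\nu)$. Then $1/2\le\mu\le1$, and $\mu=\mu_c$ for each child $c$. A point of $B_a(\mu)$ is a convex combination of the $z_a^j$ with weight at least $1-\mu$ on label $0$. Form the same combination of the points of $C_a$ supplied by (7). Since $J_a\subseteq J_c$, its $c$-component lies in $B_c(\mu)+\eta E_c=Q_c$. Therefore

$$B_a(\mu)\subseteq H+\eta E_a. \tag{10}$$

By (6), $B_a(\mu)$ contains $z_a^0+(\mu\delta/\sqrt D)E_a$. By (4), $\mu\delta/\sqrt D\ge3\eta/\nu$. Subtracting the support function of $\eta E_a$ from both sides of (10) gives

$$z_a^0+(2\eta/\nu)E_a\subseteq H.$$

Since $B_a(\mu_a)=\nu z_a^0+(1-\nu)B_a(\mu)$, another use of (10) yields

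$$Q_a\subseteq\nu\big(z_a^0+(2\eta/\nu)E_a\big)+(1-\nu)H\subseteq H.$$

Parts 1 and 2 now follow from (3). For the root, $Z_a=\mathbb R$ and $H\subseteq[0,\infty)$. The interval $Q_a$ has positive length, so it contains a positive number. This proves part 3. □

### 8.2 Proof of Theorem 5.1

For a record $c$, let $b_c,b_c'$ be its holders' buffers, with $b_c'=0$ at the root. Put $\tilde g_c=g_c+b_c+b_c'$, and let $\tilde v_c$ be its residual.

Within a phase, the norms $\|\cdot\|_c$ never decrease and the norms $|\cdot|_c$ never increase. Buffers therefore always have size at most $\theta$, and $|\tilde v_c-v_c|_c\le2\theta$. Step 4 keeps $|g_c^j|_c\le K+\theta$ for $j\in O_c$. Hence

$$\Big|\delta\sum_{j\in O_c}\langle\tilde g_c^j,e_c^j\rangle\Big|\le\delta\big(2D(K+\theta)+2\theta\big)\le\frac1{2P}. \tag{11}$$

**LEMMA 8.1.** *Throughout a phase, $|v_c|_c\le R$ and $|\tilde v_c|_c\le R$. Each record undergoes at most $\bar n=4L/(\eta\theta)$ transmissions in the phase.*

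*Proof.* Define

$$\Phi_c=W_c(\tilde g_c)\exp\big(\tfrac\eta2(|b_c|_c+|b_c'|_c)\big).$$

Initially $\sum_c\Phi_c\le2N$. After $n_c$ transmissions and at most $P$ rescalings, $\kappa_c\ge n_c\eta\theta/4-1$. By (11), as long as $\sum_c\Phi_c\le2N$ we have

$$n_c\eta\theta/4+\tfrac12|\tilde v_c|_c^2\le L.$$

This gives all the claims, because $\sqrt{2L}+2\theta\le R$. We show by induction that no step increases $\sum_c\Phi_c$.

A *transmission* leaves $\tilde g_c$ unchanged. It reduces a buffer's size by at least $\theta/2$, which pays for the increase in $\kappa_c$.

A *rescaling* leaves $\tilde v_c$ and the buffers unchanged, and does not increase their norms. It raises the linear term in (5) by at most $1/P$, by (11). The decrease in $\kappa_c$ pays for this.

During an *integration* the records are constant, and $|v_c|_c\le R$ by induction. Thus

$$|\ln(\Phi_c/\rho_c)|\le2\theta R+2\theta^2+2\theta\delta+\eta\theta\le4\theta R,$$

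so $|\Phi_c/\rho_c-1|\le8\theta R$. The gradient of $\ln W_c$ with respect to $g^j$, taken at $\tilde g_c$, differs from $z_c^j/\rho_c$ by at most $2\theta$ in $\|\cdot\|_c$. Also $\|z_c^j\|_c\le2R\rho_c$. The right derivative therefore satisfies

$$\begin{aligned}
\frac{d\Phi_c}{ds}&\le\Phi_c\big(\langle u_c,z_c^j\rangle/\rho_c+(2\theta+\eta/2)|u_c|_c\big)\\
&\le\langle u_c,z_c^j\rangle+\big[16\theta R^2+(1+8\theta R)(2\theta+\eta/2)\big]\rho_c|u_c|_c\\
&\le\langle u_c,z_c^j\rangle+\eta\rho_c|u_c|_c.
\end{aligned}$$

The sum over $c\in\Gamma_a$ is negative by (8). □

**LEMMA 8.2.** *If a phase ends in a restart, the times that it spans have no common solution.*

*Proof.* Suppose $x^*$ is a common solution. Fix any assignment $x$ within $\varepsilon$ of $x^*$, and write $\zeta_c=\zeta_c(x)$. Then $(\zeta_c)_{c\in\Gamma_a}\in C_a$ for every $a$ throughout the phase. Let $\alpha_c=\|\zeta_c\|_c$ at the end of the phase, and let $A=\sum_c\alpha_c$. At every earlier moment of the phase, $|\langle v,\zeta_c\rangle|\le|v|_c\,\alpha_c$ for all $v\in Z_c$.

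Call $s\sum_c\langle u_c,\zeta_c\rangle$ the *slack* of an integration. It is nonnegative by the choice of $u$. Transmissions and rescalings preserve $\sum_j\tilde g_c^j$, so the total slack of the phase is

$$\sum_c\sum_{j\in J_c\setminus O_c}\langle\tilde v_c^j,\zeta_c\rangle\le3DhRA\le2PhRA. \tag{12}$$

Consider a rescaling of record $a$ by $y=g_a^k$, where $k\in O_a$. Its *window* is the period since the previous rescaling of $a$, or since the start of the phase. Let $\Sigma_y\ge0$ be the total slack of the integrations with label $k$ in this window.

These integrations affect only records $c\subseteq a$. Within the window, nothing else changes $\tilde g_c^k$ for such $c$. For $c\ne a$ we have $\tilde g_c^k=\tilde v_c^k$, which has norm at most $R$ at both ends of the window. For $c=a$, the vector starts within $2\theta$ of zero and ends within $2\theta$ of $y$. Consequently

$$|\langle y,\zeta_a\rangle|\le\Sigma_y+2R\sum_{c\subseteq a}\alpha_c. \tag{13}$$

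Different rescalings have different labels or disjoint windows, so no slack is counted twice. Each record is rescaled at most $P$ times, and each cluster lies in at most $h$ clusters. Summing (13) and using (12) gives

$$\sum_{\text{rescalings}}|\langle y,\zeta_a\rangle|\le4PhRA=KA/2.$$

A rescaling increases $\|\zeta_a\|_a$ by at most $|\langle y,\zeta_a\rangle|/K$. Initially these norms sum to at most $4N\sqrt D$. Hence $A\le4N\sqrt D+A/2$, so $A\le8N\sqrt D$.

This holds for every $x$ within $\varepsilon$ of $x^*$. Varying one coordinate of $x^*$ by $\varepsilon$ shows that each standard basis vector of $Z_c$, other than the first, has final norm at most $16N\sqrt D/\varepsilon$. The first basis vector equals $\zeta_c(x^*)$ minus a combination of the others with coefficients in $[-1,1]$. Its norm is therefore at most $16ND^{3/2}/\varepsilon$. Hadamard's inequality gives

$$\det M_c\le(16ND^{3/2}/\varepsilon)^{2D}<2^P.$$

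Each rescaling multiplies $\det M_c$ by $1+|y|_c^2/K^2\ge2$. So no record was rescaled $P$ times, a contradiction. □

We now prove the theorem.

*Number of phases.* Suppose a phase starts at time $t_1$ and ends in a restart at time $t_2$. By lemma 8.2, one of the planner's intervals begins in $(t_1,t_2]$. The next phase starts at $t_2$, so these ranges are disjoint. There are at most $S$ phases.

*Events in a phase.* Every execution of algorithm 5.1 makes a transmission, so lemma 8.1 bounds their number. A cluster executes algorithm 5.2 at most $1+(\Delta+2)\bar n$ times more than its parent does. Each cluster therefore executes it at most $h(1+(\Delta+2)\bar n)=O(D\bar n)$ times. In particular, the network falls silent at every time, and the same bound applies to changes of each output.

*Bits.* A message has $O(D^2h)$ bits in algorithm 5.1 and $O(D\log(h/\varepsilon))$ bits in algorithm 5.2. A link lies on at most $(\Delta+1)h=O(D)$ routes, so route identifiers fit within these sizes. A restart costs $O(1)$ messages per link. By (4),

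$$\bar n=1600L^2/\eta^2=O\big(h^4D^7\log^7(ND/\varepsilon)\big).$$

Each link thus carries $O(\bar nD^3h\log(ND/\varepsilon))$ bits per phase, which gives (9).

*Correctness.* When the network is silent, every cluster is content. We claim that none is pending. For the root this follows from part 3 of lemma 4.1. If a parent is not pending, its last cell for child $c$ was computed from the current record of $c$, so that cell meets $Y_c$. Then $c$ is not pending either, since otherwise algorithm 5.2 would execute.

Each output therefore lies in the current set $Y_{\{i\}}$. By lemma 4.1 it is within $\varepsilon$ of $X_i(t)$. For a link $l$, the smallest cluster containing both ends chooses a single value of $x_l$. On the way down to either end, this value changes by at most $\varepsilon/(2h)$ per level. The two copies differ by at most $\varepsilon$. □

### 8.3 Proof of Theorem 5.2

Condition (2) is not jointly convex in $(x,p)$. We replace each product $\langle p_l,x_l\rangle$ by a new link variable $m_l\in[-d\bar p,d\bar p]$. Let $X_i(t)$ be the set of local triples $(x,p,m)$, within their boxes, such that

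$$f_i(x,t)+\sum_{l\in\mathcal L_i}\sigma_{il}m_l-\varphi_i(p,t)\le\gamma_i. \tag{14}$$

The function $\varphi_i$ is finite and concave, so this set is compact and convex. Every equilibrium gives a solution by taking $m_l=\langle p_l,x_l\rangle$. Hence $S\le S_{\rm eq}$.

Scale $p$ by $1/\bar p$ and $m$ by $1/(d\bar p)$. Apply theorem 5.1 in dimension $2d+1$ with accuracy $\varepsilon'=\varepsilon/(6|\mathcal L|d\bar p)$. At each time, node $i$ privately picks a point $(x^i,p^i,m^i)\in X_i(t)$ within $\varepsilon'$ of its held value, and outputs $x^i$. Neighboring points agree within $3\varepsilon'$ in the scaled units.

Let $x^*$ be optimal at time $t$. Then

$$\varphi_i(p^i,t)\le f_i(x^*_{\mathcal L_i},t)+\sum_{l\in\mathcal L_i}\sigma_{il}\langle p_l^i,x_l^*\rangle.$$

Insert this in (14) and sum over $i$. On each link, the two price terms cancel up to $3\varepsilon'd\bar p$, and so do the two terms in $m$. The total error is at most $\varepsilon$. □

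### 8.4 Proof of Theorem 6.1

Let $k\ge2$ be a power of two, and let $F$ be a $k\times k$ Hadamard matrix. We use local constraints to impose $y=Fr/k$ for $r\in[-1,1]^k$. The entries of $r$ will be read by $k$ distinct nodes, and so will the entries of $y$. Call these nodes *readers*.

If $k\le\Delta$, choose a node with at least $k$ neighbors. Its link to the $b$th neighbor carries $(r_b,y_b)$, and its constraint is $y=Fr/k$. The neighbors are the readers.

If the network has a $k\times k$ grid minor, let $V_{ab}$ be its branch sets. On a spanning tree of the column $\bigcup_aV_{ab}$, require all first coordinates to equal one value $r_b$, read at the root. On a spanning tree of the row $\bigcup_bV_{ab}$, use the second coordinates to add up terms toward the root. One node of each $V_{ab}$ contributes the term $F_{ab}r_b/k$, and the root reads the total as $y_a$.

In both cases all other coordinates are free in $[-1,1]$, and every $r\in[-1,1]^k$ extends to a solution.

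Given an $\varepsilon$-solution, move each output to a nearest point of its node's set, by a fixed rule. Take the readings from these points. They satisfy the local constraints exactly and agree within $3\varepsilon$ across links. Therefore

$$\|y-Fr/k\|_\infty\le6N\varepsilon. \tag{15}$$

A *block* of input starts with $r$ free. Then, for $b=1,\dots,k$ in turn, the reader of $r_b$ adds the constraint $r_b=1$ or $r_b=-1$. Each block has a common solution.

Fix the history before step $b$. Let $\hat r$ and $\hat y$ be the differences between the readings under the two choices, with supports $I$ and $I'$. Then $\|\hat r\|_2\ge2$. We apply the uncertainty argument of Donoho and Stark [19]. The matrix $F/\sqrt k$ is orthogonal, and its $I'\times I$ submatrix has norm at most $\sqrt{|I||I'|/k}$. By (15), the entries of $F\hat r/\sqrt k$ outside $I'$ have magnitude at most $12N\varepsilon\sqrt k$. Hence

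$$\|\hat r\|_2\le\sqrt{|I||I'|/k}\;\|\hat r\|_2+12Nk\varepsilon.$$

Since $k\le N$, the last term is at most $1\le\|\hat r\|_2/2$. Thus $|I||I'|\ge k/4$.

It follows that at least $\sqrt k/2-1$ readers have the same set but different outputs under the two choices. Each must receive a message at this step under at least one choice. The adversary can therefore make at least $(\sqrt k-2)/4$ readers receive a message. There are at most $2k$ readers, so after $S_0$ blocks one of them has received at least $S_0(\sqrt k-2)/8$ messages.

Chekuri and Chuzhoy [20] proved that, for an absolute constant $c_1>0$, every graph of treewidth $w$ has a square grid minor of side $\Omega(w^{c_1})$. So we may take $k=\Omega(\max\{\Delta,w^{c_1}\})$ whenever $\omega\ge2$. The theorem follows for sufficiently small $c$, and it is trivial for $\omega=1$. □

### 8.5 Proof of Proposition 6.2

The left end node fixes its link to $-1$, and the right end node fixes its link to $1$. At each time at most one interior node is *active*. It requires its right value to be at most its left value. The other interior nodes impose only the box constraint.

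At each time, the adversary first considers making no node active. If the protocol would send a message, the adversary makes that choice.

Otherwise, consider the outputs that would result. The increases across interior nodes sum to at least $2-(N+1)\varepsilon\ge1$. Some node $i$ therefore has an increase of at least $1/N>6\varepsilon$. Its neighbors' copies of its two links then show an increase greater than $4\varepsilon$, which is impossible if $i$ is active. Activating $i$ forces a neighbor to change its output, and so forces a message. At least $T$ messages are sent in all.

There are at least $N/5$ disjoint pairs of adjacent interior nodes. Some pair is activated at most $5T/N$ times. The planner assigns $-1$ to the links left of this pair and $1$ to the links right of it. On the link within the pair, it uses $-1$ when the left node is active and $1$ when the right node is active, and otherwise keeps the previous value. □
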